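# A product law for the rank parameter in first-order optimization on tensor varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods on tensor varieties evaluate the objective only at tensors of rank at most $\mathbf r$. We ask how large $\mathbf r$ must be for such a method to approach, in expectation, the global minimum over tensors of rank at most $\mathbf s$, for every smooth strongly convex objective with condition number $\kappa$. Only function and gradient evaluations are counted. For tree-based formats, the answer is governed by
$$\varphi=m+\prod_\alpha\min\{1,\ r_\alpha/s_\alpha-m\},\qquad m=\lfloor\min_\alpha r_\alpha/s_\alpha\rfloor,$$
with one factor for each rank constraint. If $\kappa\le\varphi$, a number of evaluations independent of the mode sizes, the order and the ranks suffices. For tensor trains this condition is exact: if $\kappa>\varphi$, every randomized method needs a number of evaluations exponential in the mode size. For Tucker and hierarchical Tucker formats with large, comparable ranks, the number grows at least linearly with the mode size once $\kappa>\varphi+O(s_{\min}^{-1/4})$. For Tucker tensors with equal ranks and large enough modes, any $r<\lceil\kappa\rceil s$ forces a number exponential in the order. The main tool is an unbiased rounding onto tensor varieties that divides the variance by at least $\varphi$.

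## 1 Introduction

Low-rank formats make optimization over large tensors affordable. One fixes a format, such as the Tucker or tensor train (TT) format, chooses a rank parameter $\mathbf r$, and runs a method that stays in the variety $\mathcal M_{\le\mathbf r}$ of tensors of rank at most $\mathbf r$. A larger parameter costs more and offers more room to move. We measure what this room is worth against the benchmark
$$f^*_{\mathbf s}:=\min\{f(\mathcal X):\mathcal X\in\mathcal M_{\le\mathbf s}\},\qquad \mathbf s\le\mathbf r,\tag{1.1}$$
where $f:\mathbb R^{n_1\times\cdots\times n_d}\to\mathbb R$ is smooth and strongly convex with condition number $\kappa$.

**Related work and motivation.** Gao, Peng and Yuan [GPY23] described the tangent cones of Tucker varieties. They used them to extend the line-search methods of Schneider and Uschmajew [SU15] to tensors, and they proposed a rank-adaptive method because $\mathbf r$ is hard to choose. Line-search methods on varieties can converge to non-stationary points [LKB23], and this was later repaired for Tucker varieties [GPY25]. These guarantees concern stationarity. They do not say which $\mathbf r$ allows a method to reach a prescribed value.

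For matrices, a multiple of the target rank $s$ is known to suffice. Iterative hard thresholding reaches $f_s^*$ with rank $O(\kappa^2s)$ [JTK14]. Liu and Barber [LB20] lowered the factor to any number above $2\kappa-1$, which is optimal within their class of thresholding iterations. Axiotis and Sviridenko [AS22] obtained a linear dependence on $\kappa$ by adaptive regularization. For positive semidefinite problems with a rank-$s$ solution, a rank above $(\kappa-1)^2s/4$ removes spurious local minima [Zha22].

For tensors, there are rank bounds for soft thresholding iterations [BS17], and convergence results for regression with over-estimated rank and a good initial guess [LZ24]. We know of no earlier determination of the rank that an arbitrary method needs in a format with several rank constraints. In particular, it was unclear how spare rank in one mode combines with spare rank in another.

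**Contributions.** Index the rank constraints by $\alpha$, and put
$$\rho_\alpha:=\frac{r_\alpha}{s_\alpha},\quad m:=\lfloor\min_\alpha\rho_\alpha\rfloor,\quad x_\alpha:=\min\{1,\rho_\alpha-m\},\quad p:=\prod_\alpha x_\alpha,\quad \varphi:=m+p.\tag{1.2}$$
We consider randomized methods that query $f$ and $\nabla f$ only on $\mathcal M_{\le\mathbf r}$. They must reach $f^*_{\mathbf s}$ in expectation, up to a fraction $\varepsilon$ of the initial gap. Let $n:=\min_kn_k$. The lower bounds below hold for small fixed $\varepsilon$ and large $n$.

1. In every tree-based format, if $\kappa\le\varphi$, then $O(\kappa^3\varepsilon^{-2}\log(2\kappa/\varepsilon))$ queries suffice. If $\kappa<\varphi$, the dependence on $1/\varepsilon$ is logarithmic (Theorem 2).
2. In the TT format, for all orders and all ranks, $\kappa>\varphi$ forces $e^{\Omega(n)}$ queries (Theorem 3).
3. In every tree-based format, including Tucker, $\kappa>\varphi+O(s_{\min}^{-1/4})$ forces $\Omega(n)$ queries, provided the ranks are large and within a fixed factor of each other (Theorem 4).
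4. In the Tucker format with equal ranks $s\le r<\lceil\kappa\rceil s$, the number of queries is $\Omega(2^d)$ as $d\to\infty$, for every $s\ge1$ (Theorem 5).

Thus whole multiples of $\mathbf s$ add, while fractional parts multiply. With $e$ constraints and equal ratios, $\kappa\le\varphi$ reads
$$r/s\ \ge\ \lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^{1/e}.$$
At $\kappa=1.1$ this asks for 10% spare rank for matrices, about 46% for third-order Tucker tensors, and about 79% at order ten.

The upper bound concerns information only. Our method stores a full tensor, and its steps involve the metric projection onto $\mathcal M_{\le\mathbf s}$, which is NP-hard for $d\ge3$ [HL13]. The lower bounds allow unlimited memory and computation.

**Organization.** Section 2 fixes the formats and the model. Section 3 constructs the rounding, and section 4 turns it into a method. Section 5 proves the lower bounds, and section 6 lists what remains open.

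## 2 Tensor varieties and feasible methods

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm of a matrix. For $\alpha\subseteq[d]:=\{1,\dots,d\}$, let $\mathbb R^\alpha:=\bigotimes_{k\in\alpha}\mathbb R^{n_k}$. The unfolding $\mathbf X_{(\alpha)}$ of a tensor $\mathcal X$ has its rows indexed by the modes in $\alpha$. Its columns lie in $\mathbb R^\alpha$ and are called $\alpha$-fibers. A matrix on $\mathbb R^\alpha$ acts on a tensor by acting on all its $\alpha$-fibers. Column spaces are nested:
$$\operatorname{span}(\mathbf X_{(\alpha)})\subseteq\operatorname{span}(\mathbf X_{(\beta)})\otimes\mathbb R^{\alpha\setminus\beta}\qquad\text{for }\beta\subseteq\alpha.\tag{2.1}$$

### 2.1 Tree-based formats

A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 1.** A *format* is a nonempty laminar family $\mathfrak T$ of nonempty subsets of $[d-1]$. For positive integers $\mathbf r=(r_\alpha)_{\alpha\in\mathfrak T}$, let
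$$\mathcal M_{\le\mathbf r}:=\{\mathcal X:\operatorname{rank}(\mathbf X_{(\alpha)})\le r_\alpha\text{ for all }\alpha\in\mathfrak T\}.$$

Excluding the mode $d$ loses nothing, because $\mathbf X_{(\alpha^c)}$ is the transpose of $\mathbf X_{(\alpha)}$. The Tucker format for $d\ge3$ is $\{\{1\},\dots,\{d-1\},[d-1]\}$, where the last set represents mode $d$. The TT format [Ose11] is $\{[1],[2],\dots,[d-1]\}$. Hierarchical Tucker formats [Gra10] are also included.

### 2.2 Feasible methods

Fix $0<\mu<L$, $\kappa:=L/\mu$, $\mathbf s\le\mathbf r$ and $\varepsilon\in(0,1)$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on the tensor space with $L$-Lipschitz gradient.

**Definition 2.** A *feasible method with $T$ queries* chooses $T$ points of $\mathcal M_{\le\mathbf r}$ in turn, receives $f$ and $\nabla f$ at each, and returns one of them, $\mathcal Y^{\rm out}$. Its choices may depend on all problem parameters, on earlier answers and on a random seed. It is *$\varepsilon$-accurate* if
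$$\mathbb E f(\mathcal Y^{\rm out})-f^*_{\mathbf s}\le\varepsilon\,(f(0)-f^*_{\mathbf s})\qquad\text{for all }f\in\mathcal F.$$

The methods GRAP, rfGRAP and TRAM of [GPY23] make only such queries. So do Riemannian gradient methods and gradient methods on the factors of a decomposition.

## 3 Unbiased rounding onto tensor varieties

Let $\mathcal X$ be a finitely supported random element of $\mathcal M_{\le\mathbf s}$, with mean $\mathcal Z$ and variance $v:=\mathbb E\|\mathcal X-\mathcal Z\|^2$. Let $\mathcal X_1,\dots,\mathcal X_m,\mathcal X'$ be independent copies of it. The average $\bar{\mathcal X}$ of the first $m$ copies lies in $\mathcal M_{\le m\mathbf s}$ and has variance $v/m$. This is Maurey's sampling argument [Pis81]. We use the remaining rank to hold part of $\mathcal X'$. The difficulty is that the added variance must be bounded in terms of $v$, which can be far smaller than $\|\mathcal X'\|^2$.

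### 3.1 Choosing a side of each unfolding

For a nonempty proper subset $\alpha\subset[d]$, let $U_\alpha$ be the span of the $\alpha$-fibers of $\mathcal X_1,\dots,\mathcal X_m$. Let $\mathrm P_\alpha$ be the orthogonal projector onto $U_\alpha$, acting on tensors. Put
$$a(\alpha):=\mathbb E\|(\mathrm I-\mathrm P_\alpha)\mathcal X'\|^2 .$$
Projectors belonging to disjoint sets commute. By (2.1),
$$\mathrm P_\alpha\mathrm P_\beta=\mathrm P_\beta\mathrm P_\alpha=\mathrm P_\alpha\quad\text{and}\quad a(\beta)\le a(\alpha)\qquad\text{for }\beta\subseteq\alpha.\tag{3.1}$$

**Lemma 1.** *It holds that $a(\alpha)+a(\alpha^c)\le2v$.*

*Proof.* Let $\mathbf A$ and $\mathbf B$ be the $\alpha$-unfoldings of $\mathcal X_1$ and $\mathcal X'$. Let $\mathbf P$ project onto the column space of $\mathbf A$, and $\mathbf R$ onto the row space of $\mathbf B$. Then
$$(\mathbf I-\mathbf P)\mathbf B=(\mathbf I-\mathbf P)(\mathbf B-\mathbf A)\mathbf R,\qquad \mathbf A(\mathbf I-\mathbf R)=(\mathbf A-\mathbf B)(\mathbf I-\mathbf R).$$
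Hence $\|(\mathbf I-\mathbf P)\mathbf B\|^2+\|\mathbf A(\mathbf I-\mathbf R)\|^2\le\|\mathbf A-\mathbf B\|^2$, and the right side has mean $2v$. The first term has mean at least $a(\alpha)$. Since $\mathbf A$ and $\mathbf B$ are exchangeable, the second has mean at least $a(\alpha^c)$. ∎

Call $\alpha\in\mathfrak T$ *heavy* if $a(\alpha)>v$. Form $\mathfrak S$ from $\mathfrak T$ by replacing each heavy set with its complement, which inherits the numbers $s_\alpha,r_\alpha,x_\alpha$. The two families define the same varieties.

**Lemma 2.** *The family $\mathfrak S$ is laminar, and $a(\beta)\le v$ for all $\beta\in\mathfrak S$.*

*Proof.* The inequality follows from Lemma 1. Let $\alpha$ be heavy. A set disjoint from $\alpha$ lies in $\alpha^c$, so it is not heavy by (3.1). The heavy sets therefore form a chain, and so do their complements. A non-heavy $\beta\in\mathfrak T$ cannot contain $\alpha$, again by (3.1). Thus $\beta$ is either disjoint from $\alpha^c$ or contained in it. ∎

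### 3.2 The rounding and its variance

Recall $x_\alpha$ and $p<1$ from (1.2). We use systematic sampling [Mad49]. For $x\in[0,1]$ and $u$ uniform on $[0,1)$, the set
$$J=\{i\in[\ell]:\lfloor ix+u\rfloor>\lfloor(i-1)x+u\rfloor\}\tag{3.2}$$
contains each index with probability $x$, and has at most $\lceil x\ell\rceil$ elements.

**Algorithm 1 (unbiased rounding onto $\mathcal M_{\le\mathbf r}$).**

1. Draw $\mathcal X_1,\dots,\mathcal X_m,\mathcal X'$. If $p=0$, return $\mathcal Y=\bar{\mathcal X}$.
2. List $\mathfrak S$ as $\beta_1,\dots,\beta_e$, with subsets before supersets. Set $\mathcal W_0=\mathcal X'$.
3. For $j=1,\dots,e$, with $\beta=\beta_j$:
   - take an orthonormal basis $\mathbf q_1,\dots,\mathbf q_\ell$ of the span of the $\beta$-fibers of $(\mathrm I-\mathrm P_\beta)\mathcal W_{j-1}$;
   - draw $J$ by (3.2) with $x=x_\beta$ and a fresh $u$;
   - set $\mathcal W_j=\mathrm D_j\mathcal W_{j-1}$, where $\mathrm D_j:=\mathrm P_\beta+x_\beta^{-1}\sum_{i\in J}\mathbf q_i\mathbf q_i^{\mathsf T}$.
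4. Return $\mathcal Y=(m\bar{\mathcal X}+p\,\mathcal W_e)/(m+p)$.

The idea of enlarging each subspace by random orthonormal directions comes from the approximate projection in [GPY23, §3.4]. Here the directions are drawn from $\mathcal W_{j-1}$, they are reweighted, and Lemma 2 decides on which side of the unfolding they are added.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$\mathcal Y\in\mathcal M_{\le\mathbf r},\qquad\mathbb E\mathcal Y=\mathcal Z,\qquad\mathbb E\|\mathcal Y-\mathcal Z\|^2\le v/\varphi.$$

*Proof.* The case $p=0$ is immediate, so let $0<p<1$.

*Rank.* Fix $j$ and $\beta=\beta_j$. Every earlier set lies inside $\beta$ or is disjoint from it, so the earlier steps do not raise the rank of the $\beta$-unfolding. Hence $\ell\le s_\beta$, and the space $S_\beta:=U_\beta+\operatorname{span}\{\mathbf q_i:i\in J\}$ satisfies
$$\dim S_\beta\le ms_\beta+\lceil x_\beta s_\beta\rceil\le r_\beta.$$

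The $\beta$-fibers of $\mathcal W_j$ lie in $S_\beta$, and we check that later steps preserve this property. This is clear for a set disjoint from $\beta$. Consider a step with $\alpha\supset\beta$, applied to a tensor $\mathcal W$ that has the property. By (2.1), the new $\alpha$-fibers lie in
$$S_\alpha\subseteq U_\alpha+\operatorname{span}(\mathbf W_{(\alpha)})\subseteq S_\beta\otimes\mathbb R^{\alpha\setminus\beta},$$
as required. The $\beta$-fibers of $\bar{\mathcal X}$ also lie in $S_\beta$. Thus $\mathcal Y\in\mathcal M_{\le\mathbf r}$.

*Mean.* Put $\mathrm M_j:=\mathrm P_{\beta_j}+x_{\beta_j}^{-1}(\mathrm I-\mathrm P_{\beta_j})$. Averaging over the set $J$ of step $j$ gives
$$\mathbb E_J[\mathrm D_j\mathcal W_{j-1}]=\mathcal W_{j-1},\qquad\mathbb E_J[\mathrm D_j^2\mathcal W_{j-1}]=\mathrm M_j\mathcal W_{j-1}.\tag{3.3}$$
So $\mathcal W_e$ has mean $\mathcal Z$ conditionally on $\mathcal X_1,\dots,\mathcal X_m$. In particular, it is uncorrelated with $\bar{\mathcal X}$, and $\mathbb E\mathcal Y=\mathcal Z$.

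*Variance.* The symmetric operator $\mathrm D_j$ commutes with $\mathrm P_\alpha$ for every later set $\alpha$. This is clear if $\alpha\cap\beta_j=\emptyset$. If $\alpha\supset\beta_j$, then (3.1) gives $\mathrm D_j\mathrm P_\alpha=\mathrm P_\alpha=\mathrm P_\alpha\mathrm D_j$. By (3.3),
$$\mathbb E_J\langle\mathcal W_j,\mathrm M_{j+1}\cdots\mathrm M_e\mathcal W_j\rangle=\langle\mathcal W_{j-1},\mathrm M_j\cdots\mathrm M_e\mathcal W_{j-1}\rangle .$$
Iterating from $j=e$ down to $j=1$ yields $\mathbb E\|\mathcal W_e\|^2=\mathbb E\langle\mathcal X',\mathrm M_1\cdots\mathrm M_e\mathcal X'\rangle$.

The projectors $\mathrm P_\beta$, $\beta\in\mathfrak S$, commute. Let $t_\beta:=\log x_\beta/\log p$. These numbers are nonnegative and sum to one. On a joint eigenspace, $\mathrm M_1\cdots\mathrm M_e$ equals $p^{-t}$, where $t$ is the sum of $t_\beta$ over the projectors that vanish there. Convexity gives $p^{-t}\le1+t(p^{-1}-1)$, so
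$$\mathrm M_1\cdots\mathrm M_e\preceq\mathrm I+(p^{-1}-1)\sum_{\beta\in\mathfrak S}t_\beta(\mathrm I-\mathrm P_\beta).$$
Lemma 2 now gives $\mathbb E\|\mathcal W_e-\mathcal Z\|^2\le v+(p^{-1}-1)v=v/p$. Therefore
$$\mathbb E\|\mathcal Y-\mathcal Z\|^2\le\frac{m^2(v/m)+p^2(v/p)}{(m+p)^2}=\frac v\varphi.\qquad∎$$

**Connection to matrix varieties.** For $d=2$ there is one constraint and $\varphi=r/s$. In that case, an unbiased rounding of least variance can be computed from the singular value decomposition [Ben+19]. Theorem 1 requires no simultaneous diagonalization of the unfoldings.

## 4 A feasible method for $\kappa\le\varphi$

### 4.1 Algorithm

Let $\|\cdot\|_{\mathbf s}$ be the norm whose unit ball is the convex hull of $\{\mathcal X\in\mathcal M_{\le\mathbf s}:\|\mathcal X\|=1\}$. It is the tensor analogue of the $k$-support norm [AFS12]. It dominates $\|\cdot\|$ and agrees with it on $\mathcal M_{\le\mathbf s}$.

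Every $\mathcal Z$ is a finite convex combination of tensors in $\mathcal M_{\le\mathbf s}$ of Frobenius norm $\|\mathcal Z\|_{\mathbf s}$. Viewed as a distribution, this combination has variance
$$v(\mathcal Z):=\|\mathcal Z\|_{\mathbf s}^2-\|\mathcal Z\|^2.$$
*Rounding $\mathcal Z$* means applying Algorithm 1 to such a distribution.

Assume $\kappa\le\varphi$, and set
$$\gamma:=1-\frac\kappa\varphi,\qquad\eta:=\frac13\Big(\gamma+\frac\varepsilon{4\kappa}\Big),\qquad b:=\frac{2L}\eta,\qquad T:=\Big\lceil\frac{3\kappa}{\eta^2}\log\frac{12\kappa^2}{\eta\varepsilon}\Big\rceil.$$
Note that $0<\eta<1/2$. Define
$$h:=f-\frac\mu2\|\cdot\|^2,\qquad\psi:=\frac\mu2\big(\eta\|\cdot\|^2+(1-\eta)\|\cdot\|_{\mathbf s}^2\big).$$
The convex function $F:=h+\psi=f+\frac\mu2(1-\eta)v$ agrees with $f$ on $\mathcal M_{\le\mathbf s}$. We apply a stochastic proximal gradient iteration [Duc+10] to $F$, with gradients taken at rounded points.

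**Algorithm 2 (rounded proximal gradient method).**

1. Set $\mathcal Z^{(0)}=0$ and $D=\mu^{-1}\max\{\langle\nabla f(0),\mathcal X\rangle:\mathcal X\in\mathcal M_{\le\mathbf s},\ \|\mathcal X\|=1\}$.
2. For $t=0,\dots,T$, round $\mathcal Z^{(t)}$ to $\mathcal Y^{(t)}$, query at $\mathcal Y^{(t)}$, and set
$$\mathcal Z^{(t+1)}=\operatorname*{arg\,min}_{\|\mathcal Z\|_{\mathbf s}\le D}\ \langle\nabla h(\mathcal Y^{(t)}),\mathcal Z\rangle+\psi(\mathcal Z)+\frac b2\|\mathcal Z-\mathcal Z^{(t)}\|^2 .$$
3. Return the query point with the least value of $f$.

Since $\mathcal Y^{(0)}=0$, the first step needs no separate query.

### 4.2 Global convergence

**Theorem 2.** *In every format, if $\kappa\le\varphi$, then Algorithm 2 is an $\varepsilon$-accurate feasible method. Its number of queries is*
$$T+1=O\Big(\frac{\kappa}{(\gamma+\varepsilon/\kappa)^2}\log\frac{2\kappa}\varepsilon\Big),$$
*with an absolute constant.*

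*Proof.* *Step 1: the benchmark.* Put $\Gamma:=\mu D^2$. A step against the maximizer in the definition of $D$ gives
$$f(0)-f^*_{\mathbf s}\ge(\mu D)^2/(2L)=\Gamma/(2\kappa).\tag{4.1}$$
Let $\mathcal A$ solve (1.1). Since $\mathcal M_{\le\mathbf s}$ is a cone, $\langle\nabla f(\mathcal A),\mathcal A\rangle=0$. Strong convexity then gives $\mu\|\mathcal A\|^2\le-\langle\nabla f(0),\mathcal A\rangle\le\mu D\|\mathcal A\|$. So $\mathcal A$ lies in the ball $\mathbb B:=\{\|\cdot\|_{\mathbf s}\le D\}$, and the minimizer $\mathcal Z^*$ of $F$ on $\mathbb B$ satisfies $F^*:=F(\mathcal Z^*)\le f^*_{\mathbf s}$.

Define
$$\Psi(\mathcal Z):=\langle\nabla h(\mathcal Z^*),\mathcal Z-\mathcal Z^*\rangle+\psi(\mathcal Z)-\psi(\mathcal Z^*),$$
$$\Phi_t:=\Psi(\mathcal Z^{(t)})+\frac{b+\eta\mu}2\|\mathcal Z^{(t)}-\mathcal Z^*\|^2.$$
Optimality of $\mathcal Z^*$ and convexity of $h$ give $0\le\Psi\le F-F^*$ on $\mathbb B$. Moreover,
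$$F(0)-F^*\le f(0)-f(\mathcal Z^*)\le-\langle\nabla f(0),\mathcal Z^*\rangle\le\Gamma.$$
Together with $\|\mathcal Z^*\|\le D$, this yields $\Phi_0\le3\kappa\Gamma/\eta$.

*Step 2: one iteration.* Write $\mathcal Z,\mathcal Y,\mathcal Z^+$ for $\mathcal Z^{(t)},\mathcal Y^{(t)},\mathcal Z^{(t+1)}$. Put $\Delta:=L-\mu$ and $\mathcal E:=\nabla h(\mathcal Y)-\nabla h(\mathcal Z^*)$. The function $h$ is convex with $\Delta$-Lipschitz gradient, so [Nes04, Theorem 2.1.5] gives
$$h(\mathcal Y)-h(\mathcal Z^*)-\langle\nabla h(\mathcal Z^*),\mathcal Y-\mathcal Z^*\rangle\le\langle\mathcal E,\mathcal Y-\mathcal Z^*\rangle-\frac{\|\mathcal E\|^2}{2\Delta}.$$
Split $\mathcal Y-\mathcal Z^*$ at $\mathcal Z$ and $\mathcal Z^+$. Since $\frac1{(1+\eta)\Delta}+\frac1b\le\frac1\Delta$, Young's inequality bounds the right side by
$$\frac{(1+\eta)\Delta}2\|\mathcal Y-\mathcal Z\|^2+\frac b2\|\mathcal Z-\mathcal Z^+\|^2+\langle\mathcal E,\mathcal Z^+-\mathcal Z^*\rangle .$$
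The subproblem defining $\mathcal Z^+$ is $(b+\eta\mu)$-strongly convex. Comparing $\mathcal Z^+$ with $\mathcal Z^*$ shows that the last two terms sum to at most $\frac b2\|\mathcal Z-\mathcal Z^*\|^2-\Phi_{t+1}$.

Now add $\frac\mu2\|\mathcal Y\|^2-\psi(\mathcal Z^*)$ and take the expectation $\mathbb E_t$ over the rounding. Theorem 1 and $(1+\eta)\Delta+\mu\le(1+\eta)L$ give
$$\mathbb E_tf(\mathcal Y)-F^*\le\Psi(\mathcal Z)+\frac b2\|\mathcal Z-\mathcal Z^*\|^2-\mathbb E_t\Phi_{t+1}+\Big(\frac{(1+\eta)L}\varphi-(1-\eta)\mu\Big)\frac{v(\mathcal Z)}2 .\tag{4.2}$$
As $L/\varphi=(1-\gamma)\mu$, the bracket is at most $(2\eta-\gamma)\mu$.

*Step 3: summation.* Let $\lambda:=\eta\mu/(b+\eta\mu)$, so that $\eta^2/(3\kappa)\le\lambda\le\eta$. The first two terms on the right of (4.2) equal $(1-\lambda)\Phi_t+\lambda\Psi(\mathcal Z)$. By Jensen's inequality,
$$\Psi(\mathcal Z)\le F(\mathcal Z)-F^*\le\mathbb E_tf(\mathcal Y)-F^*+\tfrac\mu2v(\mathcal Z).$$
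Put $g_t:=\mathbb Ef(\mathcal Y^{(t)})-F^*$. Using $3\eta-\gamma=\varepsilon/(4\kappa)$ and $0\le v(\mathcal Z)\le D^2$, we obtain
$$(1-\lambda)g_t\le(1-\lambda)\mathbb E\Phi_t-\mathbb E\Phi_{t+1}+\frac{\varepsilon\Gamma}{8\kappa}.$$
Multiply by $(1-\lambda)^{-t-1}$ and sum over $t=0,\dots,T$. Since $\lambda\le1/2$ and $\Phi_{T+1}\ge0$,
$$\min_{t\le T}g_t\le\frac{\varepsilon\Gamma}{4\kappa}+(1-\lambda)^T\Phi_0\le\frac{\varepsilon\Gamma}{2\kappa}.$$
The output satisfies $\mathbb Ef(\mathcal Y^{\rm out})-f^*_{\mathbf s}\le\min_tg_t$, and (4.1) completes the proof. ∎

## 5 Lower bounds for all feasible methods

We will use the Hanson–Wright inequality [Ver18, Theorem 6.2.1]. There is an absolute $c_0>0$ such that, for a vector $\mathbf g$ of independent standard Gaussians or uniform signs, any square matrix $\mathbf M$ and any $t>0$,
$$\mathbb P\big(|\mathbf g^{\mathsf T}\mathbf M\mathbf g-\operatorname{tr}\mathbf M|>t\big)\le2\exp\big(-c_0\min\{t^2/\|\mathbf M\|^2,\ t/\|\mathbf M\|_2\}\big).\tag{5.1}$$

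### 5.1 Hiding a direction of low curvature

As in classical oracle lower bounds [NY83], we build many functions that give the same answers at most points.

**Lemma 3.** *Let $0<\theta<\kappa$, $\omega:=1-\theta/\kappa$ and $\xi:=\omega/(12\kappa)$. Let $\mathcal Z$ be a tensor, and let $\mathcal A$ be a finitely supported random unit tensor in $\mathcal M_{\le\mathbf s}$ with $\langle\mathcal Z,\mathcal A\rangle=1$. Suppose that, for some $\pi>0$, every $\mathcal Y\in\mathcal M_{\le\mathbf r}$ satisfies*
$$\langle\mathcal Z,\mathcal Y\rangle^2\le\theta\|\mathcal Y\|^2\qquad\text{and}\qquad\mathbb P(\langle\mathcal A,\mathcal Y\rangle>\xi\|\mathcal Y\|)\le\pi .$$
*Then, for $\varepsilon\le\omega/4$, every $\varepsilon$-accurate feasible method makes at least $\omega/(2\kappa\pi)$ queries.*

*Proof.* Put $\nu:=(L-\mu)/(1+\xi)$ and $\zeta(\mathcal X):=\langle\mathcal A,\mathcal X\rangle-\xi\|\mathcal X\|$. Define
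$$f_0(\mathcal X):=\frac{\mu+\nu}2\|\mathcal X\|^2-\langle\mathcal Z,\mathcal X\rangle,\qquad f_{\mathcal A}:=f_0-\frac\nu2\max\{\zeta,0\}^2 .$$
The function $f_{\mathcal A}$ is continuously differentiable. On the open convex set $\{\zeta>0\}$ we have $\|\nabla\zeta\|\le1$ and $-\xi\mathrm I\preceq\zeta\nabla^2\zeta\preceq0$. There the Hessian of $f_{\mathcal A}$ has spectrum in $[\mu,\mu+\nu+\nu\xi]=[\mu,L]$. Each line meets this set in an interval, and $f_{\mathcal A}=f_0$ outside it. Hence $f_{\mathcal A}\in\mathcal F$.

Minimizing along the ray through $\mathcal A$ gives
$$\min_{\mathcal M_{\le\mathbf s}}f_{\mathcal A}\le-\frac1{2(\mu+2\xi L)}\le-\frac{1-2\xi\kappa}{2\mu}.$$
On $\mathcal M_{\le\mathbf r}$, the first hypothesis and $\mu+\nu\ge L/(1+\xi)$ give
$$f_0\ge-\frac{\theta(1+\xi)}{2L}\ge-\frac{1-\omega+\xi}{2\mu},\qquad f_{\mathcal A}\ge-\frac{\theta}{2\mu}\ge-\frac\kappa{2\mu}.$$

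Fix the seed of a method with $T$ queries and run it on $f_0$. With probability at least $1-T\pi$ over $\mathcal A$, all its queries satisfy $\zeta\le0$. On this event $f_{\mathcal A}$ and $f_0$ give the same answers, so the two runs coincide. Averaging over $\mathcal A$ and the seed,
$$\mathbb Ef_{\mathcal A}(\mathcal Y^{\rm out})\ge-\frac{1-\omega+\xi+\kappa T\pi}{2\mu}.$$
Since $f_{\mathcal A}(0)=0$, accuracy requires this mean to be at most $-(1-\varepsilon-2\xi\kappa)/(2\mu)$. Thus $\kappa T\pi\ge\omega-3\xi\kappa-\varepsilon\ge\omega/2$. ∎

### 5.2 Blocks whose truncation losses multiply

We construct orthonormal blocks in $\mathcal M_{\le\mathbf s}$ such that a tensor of rank $\mathbf r$ captures essentially at most $m$ of them and a fraction $p$ of one more.

For a $k\times k$ matrix, write $\tau(\mathbf B):=\operatorname{tr}(\mathbf B)/k$ and $|\mathbf B|:=\|\mathbf B\|/\sqrt k$. Let $V$ be a Euclidean space. An isometry $\mathbf T:\mathbb R^{s_0}\to\mathbb R^{s_1}\otimes\cdots\otimes\mathbb R^{s_q}\otimes V$ is called *$\sigma$-mixing* if, for all square matrices $\mathbf B_k$ of size $s_k$,
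$$\Big|\mathbf T^{\mathsf T}(\mathbf B_1\otimes\cdots\otimes\mathbf B_q\otimes\mathbf I)\mathbf T-\prod_{k=1}^q\tau(\mathbf B_k)\,\mathbf I\Big|\le\sigma\,|\mathbf B_1|\prod_{k=2}^q\|\mathbf B_k\|_2 .\tag{5.2}$$
If $\dim V\ge s_0\cdots s_q$, a $0$-mixing isometry is given by
$$\mathbf T\mathbf e_a=(s_1\cdots s_q)^{-1/2}\sum_{\mathbf b}\mathbf e_{b_1}\otimes\cdots\otimes\mathbf e_{b_q}\otimes\mathbf w_{a,\mathbf b},\tag{5.3}$$
where the $\mathbf w_{a,\mathbf b}\in V$ are orthonormal. A Tucker core has no such space $V$. There we use a random isometry, in the spirit of random quantum expanders [Has07].

**Lemma 4.** *For $q\ge2$ and $\Lambda\ge1$ there is $C=C(q,\Lambda)$ with the following property. If $C\le s\le s_0,\dots,s_q\le\Lambda s$, then a $Cs^{-1/4}$-mixing isometry exists with $V=\mathbb R$.*

*Proof.* See Appendix A. ∎

The *children* of $\alpha\in\mathfrak T\cup\{[d]\}$ are the maximal members of $\mathfrak T$ properly contained in $\alpha$. A mode of $\alpha$ is *free* if it lies in no child. The mode $d$ is free in $[d]$, and a set without free modes has at least two children. Let $s_{\min}$ and $s_{\max}$ be the extreme entries of $\mathbf s$. We consider two cases.

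- **(a)** Every member of $\mathfrak T$ has a free mode, as in the TT format. Put $\delta:=0$.
- **(b)** The format is arbitrary, $r_\alpha\le\Lambda s_{\min}$ for all $\alpha$, and $s_{\min}\ge C$. Put $\delta:=Cs_{\min}^{-1/4}$. Here $C=C(d,\Lambda)$ is a sufficiently large constant.

Let $N:=\lfloor n/s_{\max}^d\rfloor\ge1$. For $\alpha\in\mathfrak T$ we define isometries $\mathbf V_\alpha^1,\dots,\mathbf V_\alpha^N:\mathbb R^{s_\alpha}\to\mathbb R^\alpha$ with mutually orthogonal ranges. If $\alpha$ has no children, choose them arbitrarily and put $\sigma_\alpha:=0$. If its children are $\beta_1,\dots,\beta_q$, put
$$\mathbf V_\alpha^i:=(\mathbf V_{\beta_1}^i\otimes\cdots\otimes\mathbf V_{\beta_q}^i\otimes\mathbf I)\,\mathbf T_\alpha.\tag{5.4}$$
Here $\mathbf T_\alpha$ is $\sigma_\alpha$-mixing, and $V$ is the space of the free modes. We use (5.3) if there is a free mode, and Lemma 4 otherwise. With $\bar\rho:=\max_\alpha\rho_\alpha$, both cases give $\bar\rho\sum_\alpha\sigma_\alpha\le\delta$.

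Finally, let $\beta_1,\dots,\beta_q$ be the children of $[d]$. Choose orthonormal vectors $\mathbf w_{i,\mathbf b}$ in the space of its free modes, and set
$$\mathcal A_i:=(s_{\beta_1}\cdots s_{\beta_q})^{-1/2}\sum_{\mathbf b}\mathbf V^i_{\beta_1}\mathbf e_{b_1}\otimes\cdots\otimes\mathbf V^i_{\beta_q}\mathbf e_{b_q}\otimes\mathbf w_{i,\mathbf b},\qquad\mathcal Z:=\sum_{i=1}^N\mathcal A_i.\tag{5.5}$$
The $\mathcal A_i$ are orthonormal. By (5.4), the $\alpha$-fibers of $\mathcal A_i$ lie in the range of $\mathbf V_\alpha^i$, so $\mathcal A_i\in\mathcal M_{\le\mathbf s}$.

**Proposition 1.** *In cases (a) and (b), every $\mathcal Y\in\mathcal M_{\le\mathbf r}$ satisfies $\langle\mathcal Z,\mathcal Y\rangle^2\le(\varphi+\delta)\|\mathcal Y\|^2$.*

*Proof.* Call a nonincreasing sequence in $[0,1]^N$ a *weight*. Entrywise products of weights are weights. Eigenvalues $\lambda_i$ are listed in nonincreasing order, and $\odot$ is the entrywise product of matrices. For positive semidefinite $\mathbf A,\mathbf B$ and any weight $c$,
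$$\sum_ic_i\lambda_i(\mathbf A\odot\mathbf B)\le\sum_ic_i\lambda_i(\mathbf A)\lambda_i(\mathbf B),\qquad\sum_ic_i\lambda_i(\mathbf A^{1/2}\mathbf B\mathbf A^{1/2})\le\sum_ic_i\lambda_i(\mathbf A)\lambda_i(\mathbf B).\tag{5.6}$$
These follow from the weak majorizations in [HJ91, Theorems 5.5.4, 3.3.13 and 3.3.14] by summation by parts.

Let $\boldsymbol\Pi_\alpha$ project onto $\operatorname{span}(\mathbf Y_{(\alpha)})$. Let $\mathbf K_\alpha$ be the block matrix with blocks
$$\mathbf K_\alpha^{ij}:=(\mathbf V_\alpha^i)^{\mathsf T}\boldsymbol\Pi_\alpha\mathbf V_\alpha^j,\qquad\text{and put}\qquad\mathbf Q_\alpha:=\big(\tau(\mathbf K_\alpha^{ij})\big)_{i,j=1}^N.$$
Both matrices lie between $0$ and $\mathbf I$, and $\operatorname{rank}(\mathbf K_\alpha)\le r_\alpha$. Hence
$$\operatorname{tr}\mathbf Q_\alpha\le\rho_\alpha,\qquad\sum_{i,j}|\mathbf K_\alpha^{ij}|^2\le\rho_\alpha,\qquad\|\mathbf K_\alpha^{ij}\|_2\le1.\tag{5.7}$$

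Put $\chi_i(\alpha):=\min\{1,\max\{0,\rho_\alpha-i+1\}\}$. With $\beta$ ranging over $\mathfrak T$, define
$$w_i(\alpha):=\prod_{\beta\subseteq\alpha}\chi_i(\beta),\qquad\delta_\alpha:=\bar\rho\sum_{\beta\subseteq\alpha}\sigma_\beta.$$
We prove by induction on $\alpha\in\mathfrak T$ that
$$\sum_ic_i\lambda_i(\mathbf Q_\alpha)\le\sum_ic_iw_i(\alpha)+\delta_\alpha\qquad\text{for every weight }c.\tag{5.8}$$

*Step 1: combining the children.* Let $\alpha\in\mathfrak T\cup\{[d]\}$ have children $\beta_1,\dots,\beta_q$, each satisfying (5.8). Put $\mathbf H_\alpha:=\mathbf Q_{\beta_1}\odot\cdots\odot\mathbf Q_{\beta_q}$, or $\mathbf H_\alpha:=\mathbf I$ if $q=0$. Apply the first inequality of (5.6) repeatedly. Then apply (5.8) to one factor at a time, absorbing the other factors into the weight. This gives, for every weight $c$,
$$\sum_ic_i\lambda_i(\mathbf H_\alpha)\le\sum_ic_i\prod_{k=1}^qw_i(\beta_k)+\sum_{k=1}^q\delta_{\beta_k}.\tag{5.9}$$

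*Step 2: imposing the constraint at $\alpha\in\mathfrak T$.* Define $\mathbf M_\alpha$ like $\mathbf K_\alpha$, with $\boldsymbol\Pi_{\beta_1}\otimes\cdots\otimes\boldsymbol\Pi_{\beta_q}\otimes\mathbf I$ in place of $\boldsymbol\Pi_\alpha$. Then (2.1) gives $\mathbf K_\alpha\preceq\mathbf M_\alpha$. Applying (5.2) to each block and summing with (5.7),
$$\|\mathbf M_\alpha-\mathbf H_\alpha\otimes\mathbf I\|\le\sigma_\alpha\sqrt{s_\alpha\bar\rho}.$$

Given a weight $c$, let $\mathbf C$ have eigenvalue $c_i$ on the $i$-th eigenvector of $\mathbf Q_\alpha$, and put $\mathbf S:=\mathbf C^{1/2}\otimes\mathbf I$. Then $\operatorname{tr}(\mathbf S\mathbf K_\alpha\mathbf S)=s_\alpha\sum_ic_i\lambda_i(\mathbf Q_\alpha)$. Since $\operatorname{rank}(\mathbf K_\alpha)\le r_\alpha$, this trace is at most the sum of the $r_\alpha$ largest eigenvalues of $\mathbf S\mathbf M_\alpha\mathbf S$ (all of them, if there are fewer).

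Replacing $\mathbf M_\alpha$ by $\mathbf H_\alpha\otimes\mathbf I$ changes that sum by at most $\sqrt{r_\alpha}\,\sigma_\alpha\sqrt{s_\alpha\bar\rho}\le s_\alpha\bar\rho\sigma_\alpha$. After the replacement, each eigenvalue of $\mathbf C^{1/2}\mathbf H_\alpha\mathbf C^{1/2}$ occurs $s_\alpha$ times. Thus
$$\begin{aligned}\sum_ic_i\lambda_i(\mathbf Q_\alpha)&\le\sum_i\chi_i(\alpha)\lambda_i(\mathbf C^{1/2}\mathbf H_\alpha\mathbf C^{1/2})+\bar\rho\sigma_\alpha\\&\le\sum_i\chi_i(\alpha)c_i\lambda_i(\mathbf H_\alpha)+\bar\rho\sigma_\alpha,\end{aligned}$$
by (5.6). Now (5.9), with the weight $(\chi_i(\alpha)c_i)_i$, proves (5.8).

*Step 3: the root.* Let $\boldsymbol\Pi$ be the product of the projectors of the children of $[d]$. It fixes $\mathcal Y$, so $\langle\mathcal Z,\mathcal Y\rangle^2\le\langle\mathcal Z,\boldsymbol\Pi\mathcal Z\rangle\|\mathcal Y\|^2$. By (5.5), and by (5.9) with $c_i=1$,
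$$\langle\mathcal Z,\boldsymbol\Pi\mathcal Z\rangle=\operatorname{tr}\mathbf H_{[d]}\le\sum_i\prod_{\alpha\in\mathfrak T}\chi_i(\alpha)+\delta.$$
The product equals $1$ for $i\le m$, equals $p$ for $i=m+1$, and vanishes for larger $i$. ∎

### 5.3 Dependence on the mode size

In the next two theorems, the constants $c,\varepsilon_0,n_0$ depend on the format, $\mathbf s$, $\mathbf r$, $\kappa$ and, where it appears, $\Lambda$.

**Theorem 3.** *Consider the TT format with any $d\ge2$ and $\mathbf s\le\mathbf r$. If $\kappa>\varphi$, there are $c,\varepsilon_0,n_0>0$ such that, for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate feasible method makes at least $e^{cn}$ queries.*

*Proof.* We are in case (a), and we apply Lemma 3 with $\theta=\varphi$. For a unit vector $\mathbf u\in\mathbb R^N$, put $\mathbf V_\alpha^{\mathbf u}:=\sum_iu_i\mathbf V_\alpha^i$. Each set has at most one child, so (5.4) is linear in the child's isometry and also holds with $\mathbf u$ in place of $i$. With $\beta=[d-1]$, it follows that
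$$\mathcal A_{\mathbf u}:=s_\beta^{-1/2}\sum_b\mathbf V_\beta^{\mathbf u}\mathbf e_b\otimes\sum_iu_i\mathbf w_{i,b}$$
is a unit tensor in $\mathcal M_{\le\mathbf s}$. Moreover $\langle\mathcal A_{\mathbf u},\mathcal A_i\rangle=u_i^2$, so $\langle\mathcal Z,\mathcal A_{\mathbf u}\rangle=1$.

For $\mathcal Y\in\mathcal M_{\le\mathbf r}$, in the notation of the previous proof,
$$\langle\mathcal A_{\mathbf u},\mathcal Y\rangle^2\le\langle\mathcal A_{\mathbf u},\boldsymbol\Pi_\beta\mathcal A_{\mathbf u}\rangle\|\mathcal Y\|^2=(\mathbf u^{\mathsf T}\mathbf Q_\beta\mathbf u)\|\mathcal Y\|^2 .$$
Draw $\mathbf u$ uniformly from $\{\pm N^{-1/2}\}^N$. We have $\|\mathbf Q_\beta\|_2\le1$ and $\|\mathbf Q_\beta\|^2\le\operatorname{tr}\mathbf Q_\beta\le\rho_\beta$. For $N\ge2\rho_\beta/\xi^2$, inequality (5.1) gives
$$\mathbb P(\mathbf u^{\mathsf T}\mathbf Q_\beta\mathbf u>\xi^2)\le2e^{-c_0\xi^2N/2}.$$
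Lemma 3 applies with this value of $\pi$, and $N$ grows linearly with $n$. ∎

**Theorem 4.** *For $d\ge2$ and $\Lambda\ge1$ there is $C=C(d,\Lambda)$ such that the following holds in every format, including the Tucker format. Suppose that $s_{\min}\ge C$, that $s_\alpha\le r_\alpha\le\Lambda s_{\min}$ for all $\alpha$, and that*
$$\kappa>\varphi+Cs_{\min}^{-1/4}.$$
*Then there are $c,\varepsilon_0,n_0>0$ such that, for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate feasible method makes at least $cn$ queries.*

*Proof.* Take $\theta=\varphi+\delta$ from case (b), and draw $\mathcal A$ uniformly from $\mathcal A_1,\dots,\mathcal A_N$. By Bessel's inequality, at most $\xi^{-2}$ indices satisfy $\langle\mathcal A_i,\mathcal Y\rangle>\xi\|\mathcal Y\|$. Lemma 3 applies with $\pi=1/(\xi^2N)$. ∎

**Remark 1.** The same blocks test Theorem 1. The uniform distribution on them has mean $\mathcal Z/N$ and variance $1-1/N$. A random $\mathcal Y\in\mathcal M_{\le\mathbf r}$ with that mean satisfies $\mathbb E\langle\mathcal Z,\mathcal Y\rangle=1$, so by Proposition 1 its variance is at least $1/(\varphi+\delta)-1/N$. Hence the factor $\varphi$ in Theorem 1 cannot be replaced, uniformly in the mode sizes, by any number above $\varphi+\delta$.

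### 5.4 Tucker tensors of high order

By Theorem 2, the rank $\lceil\kappa\rceil\mathbf s$ suffices at every order. For Tucker tensors of high order no smaller common rank does, even when the ranks are small.

**Theorem 5.** *Consider the Tucker format with $\mathbf s=(s,\dots,s)$ and $\mathbf r=(r,\dots,r)$, where $s\le r<\lceil\kappa\rceil s$. There are $c,\varepsilon_0,n_0,d_0>0$, depending only on $s,r,\kappa$, such that for $n\ge n_0$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate feasible method makes at least $c\,2^d$ queries.*

*Proof.* Put $\rho:=r/s$, so that $m=\lfloor\rho\rfloor<\kappa$. Let $\ell:=\lfloor d/2\rfloor$ and $J:=\lceil64\rho\rceil$. Choose $t>0$ so small that
$$Jt/2\le1/64\qquad\text{and}\qquad z:=\frac\rho{m+1}+\frac{(m+1)t}2<1 .$$
Let $M:=\lceil8^{1/t}\rceil$ and $n_0:=Ms$. At most $2^\ell M^{(1-t)\ell}$ words of $[M]^\ell$ agree with a given word in more than $t\ell$ places. Greedy selection therefore gives a set $\Omega$ of $4^\ell$ words, any two of which agree in at most $t\ell$ places.

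For $a\in[M]$, let $\mathbf E_a$ have the entry $s^{-1/2}$ in the $a$-th group of $s$ diagonal positions, and zeros elsewhere. For $u\in\Omega$, put $\mathcal A_u:=\mathbf E_{u_1}\otimes\cdots\otimes\mathbf E_{u_\ell}$, with the $k$-th factor on modes $2k-1$ and $2k$. If $d$ is odd, append a fixed unit vector. These tensors are orthonormal and lie in $\mathcal M_{\le\mathbf s}$. Let $\mathcal Z$ be their sum.

Take a unit $\mathcal Y\in\mathcal M_{\le\mathbf r}$. Let $\boldsymbol\Pi_k$ project onto the span of its fibers in mode $2k-1$, and put $y_k(a):=\|\boldsymbol\Pi_k\mathbf E_a\|^2\in[0,1]$. Then $\sum_ay_k(a)\le\rho$, and
$$\langle\mathcal A_u,\mathcal Y\rangle^2\le\prod_{k=1}^\ell y_k(u_k)\le\bar y(u)^\ell,\qquad\bar y(u):=\frac1\ell\sum_{k=1}^\ell y_k(u_k).$$

For any $j$ words of $\Omega$, the sum of $y_k(u_k)$ is at most $\rho$ plus the number of pairs that agree at place $k$. Averaging over $k$ shows that the $j$-th largest value of $\bar y$ is at most $\rho/j+jt/2$. This bound equals $z$ for $j=m+1$, and is at most $1/32$ for $j=J$. The tensors belonging to the $m$ largest values sum to a tensor of norm $\sqrt m$. Hence
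$$|\langle\mathcal Z,\mathcal Y\rangle|\le\sqrt m+Jz^{\ell/2}+4^\ell\,32^{-\ell/2}.$$
For large $d$, the square of the right side is at most $\theta:=(m+\kappa)/2$. Draw $\mathcal A$ uniformly from the $\mathcal A_u$. By Bessel's inequality, Lemma 3 applies with $\pi=\xi^{-2}4^{-\ell}$, and $4^\ell\ge2^{d-1}$. ∎

## 6 Conclusion and perspectives

The number $\varphi$ measures the condition number that a rank parameter can absorb with a dimension-free number of queries. It is the exact threshold for tensor trains. For Tucker and hierarchical Tucker formats, it is exact in the limit of large comparable ranks. In these cases, small increases of all ranks have little worst-case value, because their relative sizes multiply, while each further copy of $\mathbf s$ adds one to $\varphi$.

Three questions remain open.

1. For Tucker tensors of fixed order, we have not determined the threshold at small ranks, nor whether the linear bound of Theorem 4 can be made exponential.
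2. We do not know what rank suffices when the exact steps of Algorithm 2 are replaced by polynomial-time approximations.
3. Our upper bound uses strong convexity on the whole space, so it does not cover unregularized tensor completion.

## Appendix A. Proof of Lemma 4

*Proof.* The constants $C_1,C_2,\dots$ depend only on $q$ and $\Lambda$. We use the usual net argument. The norm of a $k$-linear form is at most twice its largest absolute value on $\frac1{2k}$-nets of the unit balls. In dimension $D$, such a net exists with at most $(4k+1)^D$ points.

Let $S:=s_0\cdots s_q\ge s^3$, and let $\mathbf g\in\mathbb R^S$ be standard Gaussian. Reshape $\mathbf g/\sqrt{s_1\cdots s_q}$ into an $(s_1\cdots s_q)\times s_0$ matrix $\mathbf T_0$. Define
$$E(\mathbf B_0,\dots,\mathbf B_q):=\frac1S\,\mathbf g^{\mathsf T}(\mathbf B_0\otimes\cdots\otimes\mathbf B_q)\mathbf g-\prod_{k=0}^q\tau(\mathbf B_k).$$
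The left side of (5.2), with $\mathbf T_0$ in place of $\mathbf T$, is the maximum of $E$ over $|\mathbf B_0|\le1$. By homogeneity we may assume $|\mathbf B_0|,|\mathbf B_1|\le1$ and $\|\mathbf B_k\|_2\le1$ for $k\ge2$. For suitable constants, each of the following three events has probability at least $0.9$.

(i) *$|E|\le C_1s^{-1/4}$ whenever $\|\mathbf B_0\|_2\le s^{1/4}$ or $\|\mathbf B_1\|_2\le s^{1/4}$.* In either case the Kronecker product has Frobenius norm at most $\sqrt S$ and spectral norm at most $\sqrt\Lambda\,s^{3/4}$. For fixed matrices and $K\ge1$, inequality (5.1) gives
$$\mathbb P(|E|>Ks^{-1/4})\le2\exp(-c_0Ks^2/\sqrt\Lambda).$$
Equip the restricted factor with the norm $\max\{|\cdot|,s^{-1/4}\|\cdot\|_2\}$. The product of the nets has at most $e^{C_2s^2}$ points, so a large $K$ suffices.

(ii) *As a trilinear form on the Euclidean spaces $\mathbb R^{s_0}$, $\mathbb R^{s_1}$ and $\mathbb R^{S'}$, where $S':=s_2\cdots s_q$, the tensor $\mathbf g$ has squared norm at most $C_3S'$.* Each value at unit vectors is standard Gaussian. The nets have $e^{O(s_0+s_1+S')}$ points, and $s_0+s_1\le2\Lambda S'$.

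(iii) *$\|\mathbf T_0^{\mathsf T}\mathbf T_0-\mathbf I\|_2\le C_4s^{-1/2}$.* This is the singular value bound for a Gaussian matrix [Ver18, Theorem 4.6.1], here with at least $s^2$ rows and at most $\Lambda s$ columns.

Fix $\mathbf g$ in all three events. For $k=0,1$, write $\mathbf B_k=\mathbf B_k'+\mathbf B_k''$, where $\mathbf B_k''$ collects the singular values above $s^{1/4}$. Since $\|\mathbf B_k\|^2\le\Lambda s$, these singular values sum to at most $\Lambda s^{3/4}$.

Event (i) bounds $E(\mathbf B_0',\mathbf B_1,\dots)$ and $E(\mathbf B_0'',\mathbf B_1',\dots)$. For the remaining term, expand $\mathbf B_0''$ and $\mathbf B_1''$ into rank-one matrices and use (ii):
$$|E(\mathbf B_0'',\mathbf B_1'',\mathbf B_2,\dots,\mathbf B_q)|\le(\Lambda s^{3/4})^2\,\frac{C_3+1}{s_0s_1}\le C_5s^{-1/2}.$$
Thus $\mathbf T_0$ satisfies (5.2) with $\sigma=C_6s^{-1/4}$.

It remains to make $\mathbf T_0$ an isometry. Put $\boldsymbol\Sigma:=\mathbf T_0^{\mathsf T}\mathbf T_0$, which satisfies $\|\boldsymbol\Sigma^{-1}\|_2\le2$ for large $s$, and let $\mathbf T:=\mathbf T_0\boldsymbol\Sigma^{-1/2}$. Write $\mathbf B:=\mathbf B_1\otimes\cdots\otimes\mathbf B_q$, so that $\tau(\mathbf B)=\prod_{k\ge1}\tau(\mathbf B_k)\in[-1,1]$. Then
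$$\mathbf T^{\mathsf T}\mathbf B\mathbf T-\tau(\mathbf B)\mathbf I=\boldsymbol\Sigma^{-1/2}\big(\mathbf T_0^{\mathsf T}\mathbf B\mathbf T_0-\tau(\mathbf B)\mathbf I\big)\boldsymbol\Sigma^{-1/2}+\tau(\mathbf B)(\boldsymbol\Sigma^{-1}-\mathbf I).$$
By (iii), the norm $|\cdot|$ of the right side is at most $2C_6s^{-1/4}+2C_4s^{-1/2}$. ∎
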